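# The Sample Variance with Divisor $n$ Is Inadmissible: Beating the Bagged Variance Estimator for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging the unbiased sample variance replaces its divisor $n-1$ by $n$. Whether a further rescaling reduces the Mean Squared Error (MSE) depends on the kurtosis, so no other divisor is uniformly better than $n$. In this paper, we ask whether any estimator at all is uniformly better. We prove that one is, for every sufficiently large $n$. We construct a location invariant and scale equivariant estimator whose MSE is strictly smaller than that of the sample variance with divisor $n$, for every nondegenerate distribution with a finite fourth moment. The sample size threshold does not depend on the distribution. The same holds for every divisor up to $n+\frac1{400}$, and for every bagged sample variance. The proof averages the change in MSE symmetrically over pairs of observations, then combines one correction for heavy tails with another that works below the kurtosis threshold.

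## 1 Introduction

The variance of a sample of size $n$ is usually estimated by dividing the sum of squared deviations by $n-1$ or by $n$. The second choice is the plug-in estimator and the nonparametric maximum likelihood estimator, and it has been advocated for teaching [9]. In this article, we study whether it is admissible when nothing is assumed about the distribution beyond a finite fourth moment.

The neighbouring divisors are understood. Yatracos [11] proved that the divisor $n-1$ is inadmissible, by giving a multiple of it with smaller MSE for all distributions. The stepwise Bayes method of Meeden, Ghosh and Vardeman [6] shows that the divisor $n+1$ is admissible. The divisor $n$ is known to be inadmissible within particular families. For normal data it is beaten by $n+1$. For Bernoulli data, Brown, Chow and Fong [3] proved it inadmissible exactly when $n\ge6$. An improvement within one family can be harmful outside it, so these results do not decide the nonparametric question, and we have found no answer to it in the literature.

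Our starting point is the work of Mihelich, Dognin, Shu and Blot [7] on bagging [1]. They write the variance through squared differences of pairs and compute the MSE exactly by symmetry. They find that the sign of the gain is governed by the kurtosis. We use the same two steps for an arbitrary nonlinear correction, and we make three contributions:

- We express the gain from any correction as a symmetric average over pairs. This shows that rescaling cannot improve uniformly on any divisor $d\ge n-1+2/n$.
- We construct a correction whose gain stays positive at low kurtosis, up to a small error that a second correction absorbs.
- We deduce that all divisors $d\le n+\frac1{400}$ are inadmissible for large $n$, with one estimator that is strictly better for all nondegenerate distributions at once.

Section 2 gives the framework. Section 3 presents the estimator and the main theorem, and Section 4 gives examples. All proofs are in the supplementary material after the references.

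## 2 Corrected Estimators: Rescaling Is Not Enough

### 2.1 Notations, Definitions

Let $L=(X_1,\dots,X_n)$ be an i.i.d. sample of a real variable with variance $\mu_2>0$, fourth central moment $\mu_4<\infty$ and kurtosis $\kappa=\mu_4/\mu_2^2$. For $d>0$, put
$$\hat v_d=\frac1d\sum_{i=1}^n(X_i-\bar X)^2,\qquad \mathrm{MSE}(\hat v_d)=\mathbb E(\hat v_d-\mu_2)^2 .$$
An estimator is *inadmissible* if another one has no larger MSE for every distribution with a finite fourth moment, and smaller MSE for at least one.

For a probability measure $P$, we write $P(f)$ for an integral, $m(P)$ for the mean and $\sigma^2(P)$ for the variance. The *tilt* $P^{[u,s]}$ is the probability measure proportional to $e^{ux^2+sx}P(dx)$. We identify a sample with its empirical measure, and we denote its range by $\rho$.

We write $d=n+a$ and assume $-1\le a\le\frac1{400}$ unless stated otherwise. The letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute. We fix $\varepsilon=10^{-4}$.

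### 2.2 MSE of a Corrected Estimator

Let $M=n+2$. Let $P$ be the empirical measure of $x_1,\dots,x_M$, and let $P_{ij}$ be the sample with $x_i$ and $x_j$ removed. For a symmetric statistic $g$ of $n$ points, define
$$U[g]=\frac{n}{M(M-1)}\sum_{i\ne j}g(P_{ij})\,\Delta_{ij},\qquad \Delta_{ij}=\hat v_d(P_{ij})-\tfrac12(x_i-x_j)^2 .$$
Expectations involving $U$ or $P$ refer to $M$ i.i.d. observations. The two extra observations are only a device of proof, as in the analysis of the jackknife [4].

**Proposition 2.1.** *If $|g|$ is bounded by a multiple of $\rho^2$, then for every real $t$,*
$$\mathrm{MSE}(\hat v_d-tg)=\mathrm{MSE}(\hat v_d)-\frac{2t}{n}\,\mathbb E\,U[g]+t^2\,\mathbb E\,g(L)^2. \tag{1}$$
*Put $z_i=x_i-m(P)$ and $q_i=z_i^2-\sigma^2(P)$. Then*
$$\Delta_{ij}=c_0\sigma^2(P)-c_1(q_i+q_j)+c_2z_iz_j,\qquad \frac1{M-1}\sum_{j\ne i}\Delta_{ij}=-c_3q_i-\frac{c_4}{n}\sigma^2(P), \tag{2}$$
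*where $(c_0,\dots,c_4)=(0,\frac12,1,\frac12,1+a)+O(1/n)$ depends only on $n$ and $d$.*

**Remark 2.1.** The moment formulas of [7] give, for $d=n$,
$$\mathbb E\,U[\hat v_n]=\frac{n-1}{n^2}\big((n-1)\mu_4-(2n-3)\mu_2^2\big).$$
The sign changes near $\kappa=2$. More generally, the best divisor at kurtosis $\kappa$ is $n-1+\frac2n+\frac{n-1}{n}(\kappa-1)$. Every $d\ge n-1+\frac2n$ is therefore the best divisor for some distribution, and a uniform improvement must use the shape of the sample.

## 3 An Estimator That Is Better for Every Distribution

### 3.1 Two Corrections

The first correction handles heavy tails. With $p=32/\varepsilon$, let
$$G=\Big(M^{-2}\sum_{i,j}|x_i-x_j|^p\Big)^{2/p},$$
where the sum runs over the points of the sample.

**Theorem 3.1.** *For large $n$ and all $x_1,\dots,x_M$,*
$$U[G]\ge c\,n^{-\varepsilon/4}\rho(P)^4-C\sigma^4(P).$$

The second correction has to pay for the term $C\sigma^4(P)$. We first give its motivation, which the proofs do not use. For $d=n$ and $\Gamma(P)=\mathbb E_P\,g$, the gain is
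$$\dot\Gamma-n^{-1}\partial_s^2\Gamma-\sigma^2\Gamma .$$
Here $\partial_s$ differentiates along $P^{[0,s]}$, and the dot differentiates along the gradient flow of the variance. To make this positive, we superpose bumps of width about $n^{-1/2}$ that travel with the flow. Reducing admissibility to a differential inequality goes back to Brown [2], Stein [10], and Ghosh and Sinha [5]. The travelling bumps are modelled on Gaussian beams [8].

**Paths.** Let $P$ be nondegenerate with compact support. A *label* is a pair $\lambda=(T,b)\in[0,\infty)\times\mathbb R$, and $d\lambda=dT\,db$. A label defines the path
$$Q_t=P^{[t-T,\,s_t]},\qquad s_0=b,\qquad \dot s_t=-2m(Q_t),\qquad 0\le t\le T. \tag{3}$$
We put $y=s_T$, so that $Q_T=P^{[0,y]}$. Let $m_t$ and $\sigma_t^2$ be the mean and variance of $Q_t$, and set
$$z_t=x-m_t,\quad q_t=z_t^2-\sigma_t^2,\quad k_t=\frac{Q_t(z_t^4)}{\sigma_t^2},\quad \tau_t=\int_0^t\sigma_{t'}^2dt',\quad \theta_t=\tau_T-\tau_t,\quad R_t=\frac{\sigma_t}{\sigma_0},$$
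$$w_t^2=e^{-4\tau_t}R_t^{0.7}\Big(\frac1{2\sigma_0^2}+2\int_0^te^{4\tau_{t'}}R_{t'}^{-0.7}dt'\Big),$$
$$\Lambda_t=e^{-1.01\tau_t}R_t^{1.64}+1.01\int_0^te^{-1.01\tau_{t'}}R_{t'}^{1.64}\sigma_{t'}^2\,dt' .$$
A path quantity without a subscript is taken at $t=T$. We also put
$$\psi=-2\int_0^Te^{-2\theta_t}z_t\frac{dQ_t}{dQ}\,dt,\qquad \beta=\frac{Q(\psi^2)}{w^2},\qquad Y=\frac{\sqrt n\,y}{w}.$$

**Profile.** Lemma C.1 shows that $\beta\le\beta_0$ for an absolute constant $\beta_0$. Lemma C.2 provides a constant $C_0$ and a function $\Phi\ge ce^{-|Y|}$ such that
$$\Phi''+Y\Phi'+\Phi\le\frac{\Phi}{400},\qquad Y\Phi'\le\frac{\Phi}{100},\qquad |\Phi''|\le\frac{C_0}2\Phi. \tag{4}$$
It also provides functions $h_\beta$ with $h_\beta*\mathcal N(0,\beta)=\Phi$. This deconvolution compensates for the sampling noise in $Y$.

**Superposition.** For $\rho>0$, define
$$A=\frac{\sqrt n\,\sigma_0^4}{w}R^{0.36}\exp\big(-0.99\tau-C_0e^{-2\tau}-n^{-\varepsilon}\Lambda\big),$$
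$$W=\Big(\frac{w\,e^{0.99\tau}}{\sqrt n\,\sigma R^{0.36}}+\frac{R^{1.64}}{\sigma^2e^{1.01\tau}}\Big)\exp(n^{-\varepsilon}\Lambda),\qquad \Theta=\frac{\rho^2W}{n^{\varepsilon}}+\frac{Y^2}{\log^8n}.$$
Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let
$$F_\lambda=\chi(\Theta)\,A\,h_\beta(Y),\qquad g(P;\rho)=\int F_\lambda\,d\lambda,\qquad g(P)=g(P;\rho(P)). \tag{5}$$
For degenerate $P$, we set $F_\lambda=0$ and $g=0$.

**Theorem 3.2.** *For large $n$, we have $|g|\le n^{0.27}\rho^2$. For every distribution with a finite fourth moment,*
$$\mathbb E\,U[g]\ge c\,\mathbb E\,\sigma^4(P)-n^{-\varepsilon/2}\,\mathbb E\,\rho(P)^4 .$$

### 3.2 Comparison of Estimators

Each correction pays for the loss of the other. This gives the main result.

**Theorem 3.3.** *There are absolute constants $K$ and $n_0$ with the following property. For $n\ge n_0$ and $n-1\le d\le n+\frac1{400}$, the estimator*
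$$\check v_d=\hat v_d-n^{-7/4}(G+Kg)$$
*satisfies, for every distribution with a finite fourth moment,*
$$\mathrm{MSE}(\check v_d)\le\mathrm{MSE}(\hat v_d)-\frac{\mu_4}{n^3}.$$
*In particular, the sample variance with divisor $n$ is inadmissible for all $n\ge n_0$.*

**Remark 3.1.**

1. A divisor $d<n-1$ has larger variance and larger squared bias than $n-1$. Hence all divisors $0<d\le n+\frac1{400}$ are inadmissible.
2. By [7], the unbiased sample variance bagged with $N$ iterations has MSE equal to $\mathrm{MSE}(\hat v_n)$ plus a nonnegative multiple of $1/N$. Hence $\check v_n$ beats it for every $N$ and every batch size.

### 3.3 Algorithm

Given a sample $L$, the estimator $\check v_n$ is obtained as follows.

1. Compute $\hat v_n$, $G$ and the range $\rho$. If $\rho=0$, return $0$.
2. For each label, solve the scalar equation (3) for the empirical measure of $L$ and evaluate $F_\lambda$.
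3. Integrate over the labels to obtain $g$. Only a bounded set of labels contributes.
4. Return $\hat v_n-n^{-7/4}(G+Kg)$.

The constants are not optimized. The resulting $n_0$ is enormous and the guaranteed gain is small, so we do not recommend the procedure in practice and we report no simulations.

## 4 Examples

### 4.1 Smaller Models

The improvement in Theorem 3.3 is strict at every nondegenerate distribution. One estimator therefore proves inadmissibility in every submodel containing such a distribution. This covers the continuous, the symmetric and the bounded distributions. It also covers the Rademacher distribution, for which every shrinkage of $\hat v_n$ by a constant factor increases the MSE.

### 4.2 Very Small Samples

Some condition on $n$ is necessary, because $\hat v_n$ is admissible for $n=2,3$. Suppose that an estimator is never worse than $\hat v_n$. We show that the two agree, by induction on the number of distinct values in a sample $x$. Take the empirical measure of $x$ as the true distribution. On samples with fewer distinct values, the two estimators agree by induction. On samples with the same set of values as $x$, the estimator $\hat v_n$ has zero error, since $n\le3$. The other estimator must then have zero error there too.

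## 5 Conclusion

We proved that the sample variance with divisor $n$ is inadmissible in the nonparametric model for all large $n$. The kurtosis threshold that limits bagging and rescaling can thus be overcome by a nonlinear correction. Our argument does not decide the sample sizes $4\le n<n_0$, or the divisors strictly between $n+\frac1{400}$ and the admissible value $n+1$.

---

# Supplementary Material

Throughout, $n$ exceeds a sufficiently large absolute constant.

## A Proof of Proposition 2.1

The variable $\frac12(X_i-X_j)^2$ has mean $\mu_2$ and is independent of $P_{ij}$. Thus $\mathbb E\,U[g]=n\,\mathbb E[g(L)(\hat v_d-\mu_2)]$, which gives (1).

Since $n\sigma^2(P_{ij})=M\sigma^2(P)-z_i^2-z_j^2-(z_i+z_j)^2/n$, the first formula of (2) holds with
$$c_0=-\frac ad-\frac2{nd},\qquad c_1=\frac12+\frac1d+\frac1{nd},\qquad c_2=1-\frac2{nd}.$$
The second follows from $\sum_jz_j=\sum_jq_j=0$. ∎

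## B Proof of Theorem 3.1

We may assume $\rho(P)>0$. Put $G=G(P)$, $S=\sum_{i,j}|x_i-x_j|^p$ and $\pi_i=S^{-1}\sum_j|x_i-x_j|^p$. Removing $x_i$ and $x_j$ lowers $S$ by a fraction between $\pi_i$ and $2(\pi_i+\pi_j)$. Hence
$$\tfrac2p\pi_iG\le G-G(P_{ij})\le2(\pi_i+\pi_j)G .$$
Let $e_i=M^{-1}\sum_j(x_i-x_j)^2$. We have $e_i+e_j\ge\frac12(x_i-x_j)^2$, so symmetry and Hölder's inequality give
$$\sum_i\pi_ie_i\ge\frac1{4S}\sum_{i,j}|x_i-x_j|^{p+2}\ge\frac G4 .$$
Write $G(P_{ij})\Delta_{ij}=G\Delta_{ij}+(G-G(P_{ij}))(-\Delta_{ij})$. Use (2) for the first term and $-\Delta_{ij}\ge\frac12(x_i-x_j)^2-2\sigma^2(P)$ for the second. This gives
$$U[G]\ge\frac{G^2}{8p}-10G\sigma^2(P)\ge\frac{G^2}{16p}-400p\,\sigma^4(P).$$
Finally, $G^2\ge M^{-8/p}\rho(P)^4$ and $8/p=\varepsilon/4$. ∎

## C Proof of Theorem 3.2

We begin with seven lemmas. The first two concern the paths and the profile.

**Lemma C.1.** *Every path satisfies the following, for $t\le t'$.*

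1. $\dot\sigma_t/\sigma_t=(k_t-\sigma_t^2)/2\ge0$, $\ |\dot m_t|\le\sigma_tk_t$, *and* $|m_{t'}-m_t|\le\sigma_{t'}\sqrt{\tau_{t'}-\tau_t}$.
2. $dQ_t/dQ=\exp\big(\theta_t-\int_t^Tz_u^2\,du\big)$.
3. $1\le2w^2\sigma^2\le R^{2.7}$ *and* $\beta\le\beta_0$ *for an absolute constant* $\beta_0$. *Moreover,*
$$J_t:=\int_0^te^{-3(\tau_t-\tau_u)/2}\sigma_u\,du\le C\min(w_t,1/\sigma_0).$$
4. *When the path is prolonged with $Q_0$ fixed,*
$$\frac{\dot w}w=\frac1{w^2}-2\sigma^2+0.35\frac{\dot\sigma}\sigma,\qquad \dot\beta=-2\beta\Big(2\sigma^2+\frac{\dot w}w\Big)+\frac{4(1-e^{-2\tau})-Q(q\psi^2)}{w^2}.$$

*Proof.* Differentiating (3) gives $\dot Q_t=q_tQ_t$, and item 2 follows. It also gives $\partial_t\sigma_t^2=Q_t(q_t^2)$ and $\dot m_t=Q_t(z_tq_t)$. Thus $|\dot m_t|\le\sigma_t(\partial_t\sigma_t^2)^{1/2}$, and item 1 follows by Cauchy–Schwarz.

The bounds on $w$, and the bound $J_t\le1/\sigma_0$, follow from the monotonicity of $\sigma_t$. It suffices to prove $J_t\le Cw_t$ at $t=T$. Take $\theta=\theta_t$ as the variable of integration. Since $4/2.7<3/2$, Hölder's inequality gives
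$$\sigma J_T=\int e^{-3\theta/2}\frac\sigma{\sigma_t}d\theta\le C\Big(\int e^{-4\theta}\Big(\frac\sigma{\sigma_t}\Big)^{2.7}d\theta\Big)^{1/2.7}\le C(w\sigma)^{2/2.7}\le Cw\sigma .$$
By item 2, the $L^2(Q)$ norm of $z_t\,dQ_t/dQ$ is at most $e^{\theta_t/2}\sigma_t$. Hence $Q(\psi^2)\le4J_T^2$, which bounds $\beta$.

The first formula of item 4 is immediate. The second follows from $\dot\psi=-2z-(2\sigma^2+q)\psi$ and $Q(z\psi)=-(1-e^{-2\tau})$. ∎

**Lemma C.2.** *There are $\Phi\ge ce^{-|Y|}$ and $C_0$ satisfying (4), and functions $h_\beta$ for $0\le\beta\le\beta_0$, such that*
$$h_\beta*\mathcal N(0,\beta)=\Phi,\qquad \partial_\beta h_\beta=-\tfrac12h_\beta''.$$
*The function $h_\beta(Y)$ and each of its derivatives in $(\beta,Y)$ are $O(e^{-|Y|})$.*

*Proof.* Let $V=\beta_0+1$ and $\Omega=e^{-|\cdot|}*\mathcal N(0,V)$. This function is even and unimodal, and $\Omega^{(j)}(Y)\sim(-1)^je^{V/2-Y}$ as $Y\to\infty$. Therefore $Y\Omega'\le0$ and $\Omega''+Y\Omega'+\Omega\le C\Omega$. The function $e^{-Y^2/2}$ solves $f''+Yf'+f=0$. For a small $c'>0$, the sum $e^{-Y^2/2}+c'\Omega$ thus satisfies the first two inequalities of (4) with a margin $ce^{-|Y|}$.

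Expand the Schwartz function $e^{-Y^2/2+Y^2/(8V)}$ in the Hermite functions with Gaussian factor $e^{-Y^2/(8V)}$. The expansion converges in the Schwartz topology. Hence there is a polynomial $\Pi$ such that $\Pi(Y)e^{-Y^2/(4V)}-e^{-Y^2/2}$ and its first two derivatives are bounded by an arbitrarily small multiple of $e^{-2|Y|}$. We take
$$\Phi=\Pi(Y)e^{-Y^2/(4V)}+c'\Omega .$$
It satisfies (4) for a suitable $C_0$. Its first term is a finite combination of derivatives of the $\mathcal N(0,2V)$ density. We obtain $h_\beta$ by lowering the variances $2V$ and $V$ by $\beta$. ∎

Under the map $x\mapsto\alpha x+x_0$ with $\alpha>0$, labels correspond by a linear map that multiplies $d\lambda$ by $\alpha^{-3}$. The quantities $A$ and $W$ are multiplied by $\alpha^5$ and $\alpha^{-2}$, while $\beta$ and $Y$ are unchanged. Thus $g(P;\rho)$ is multiplied by $\alpha^2$ when $\rho$ is multiplied by $\alpha$.

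In Lemmas C.3–C.7, **$P$ is supported in $[0,1]$ and the parameter $\rho$ in (5) equals $1$**. In particular, $\sigma_t^2\le k_t\le1$. We call a label *active* for $P$ if $\Theta\le4$. We put
$$\mathcal E=Ae^{-|Y|},\qquad \ell_t=dQ_t/dP .$$
Each $\ell_t$ is the exponential of a quadratic, and we use this formula on all of $[0,1]$.

**Lemma C.3.** *An active label satisfies*
$$\tau\le0.66\log n,\qquad 1/\sigma_0\le n^\varepsilon e^{0.62\tau}\le n^{0.41},\qquad R_t\le n^\varepsilon e^{0.62\tau_t},\qquad \Lambda\le n^\varepsilon\log n,$$
$$\sigma\ge n^{-0.13},\qquad |y|\le n^{-0.2},\qquad W\ge n^{-0.26},\qquad T\le n,\qquad |b|\le2n+1 .$$
*Moreover, $\ell_T$ and $\sigma^2(P)/\sigma^2$ equal $1+O(n^{-0.2})$, and $m-m(P)=\sigma^2y\,(1+O(n^{-0.2}))$.*

*Proof.* Each of the two terms of $W$ is at most $4n^\varepsilon$. The second term gives $1/\sigma_0\le n^\varepsilon e^{0.62\tau}$. The first gives $e^{0.99\tau}\le Cn^{1/2+\varepsilon}\sigma_0^{-0.36}$. Together they give $\tau\le0.66\log n$.

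The product of the two terms is
$$n^{-1/2}e^{-0.02\tau}(w\sigma)R^{1.28}\sigma^{-4}\exp(2n^{-\varepsilon}\Lambda).$$
This gives the lower bound on $W$, and also
$$(w\sigma)R^{1.28}\sigma^{-4}\exp(2n^{-\varepsilon}\Lambda)\le n^{0.515}.$$
The bounds on $\sigma$ and $\Lambda$ follow. Since $R^{1.28}\ge(w\sigma)^{0.9}$, we also get $w^{1.9}\le n^{0.515}$. As $|Y|\le2\log^4n$, this gives $|y|\le n^{-0.2}$.

Next,
$$\dot\Lambda_t=0.82\,(k_t-\sigma_t^2)\,e^{-1.01\tau_t}R_t^{1.64}\ge0. \tag{6}$$
Thus $e^{-1.01\tau_t}R_t^{1.64}\le\Lambda_t\le\Lambda$, which bounds $R_t$. Finally, $T\le\tau/\sigma_0^2$ and $|b-y|\le2T$. The last assertions follow from $Q=P^{[0,y]}$. ∎

**Lemma C.4.** *We have*
$$\int_{\Theta\le4}AWe^{-|Y|/2}\,d\lambda\le C\log^3n .$$

*Proof.* The definitions give
$$AW\le\frac{\sigma_0^4}\sigma+\frac{\sqrt n}w\sigma_0^2e^{-2\tau}.$$
For an active label, $\sigma_0^2\le\min(1,T^{-1}\log n)$. This bound has integral $O(\log^2n)$ over $0\le T\le n$. It therefore suffices to fix $T$, remove a factor $\sigma_0^2$, and bound each of the two integrals in $b$ by $C\log n$.

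For the first term, $\partial m_0/\partial b=\sigma_0^2$. Lemmas C.1 and C.3 give $|m_0-m(P)|\le C\sigma(P)\sqrt{\log n}$. Hence $\int\sigma_0^2\sigma^{-1}db\le C\sqrt{\log n}$.

For the second term, differentiating (3) gives $\partial y/\partial b=e^{-2\tau}$. We also have $\sqrt n\,w^{-1}e^{-|Y|/2}\le C\min(\sqrt n,1/|y|)$. The integral of this bound over $|y|\le1$ is $O(\log n)$. ∎

Lemma C.4 and $W\ge n^{-0.26}$ give $|g|\le n^{0.27}\rho^2$. After rescaling, Lemma C.4 also gives
$$\Big|\frac{\partial g(P;\rho)}{\partial(\rho^2)}\Big|\le Cn^{-\varepsilon}\log^3n\qquad\text{for }\rho\ge\rho(P). \tag{7}$$

We now measure the influence of one observation on a path. For an active label, put
$$r_t=\min(1,n^{2\varepsilon}\sigma_0e^{0.62\tau_t}).$$
Lemma C.3 gives
$$\sigma_t\le r_t,\qquad r_t=1\ \text{ if }\theta_t\le1,\qquad e^{\theta_t/2}r_t/\sigma_0\le n^{0.4095}. \tag{8}$$
Define on $[0,1]$
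$$f_{t,0}=e^{-\theta_t/2}\ell_t,\qquad f_{t,j}=f_{t,0}\frac{z_t^j}{\sigma_tr_t^{j-1}\sqrt{j!}}\quad(j\ge1),$$
$$\bar f_t=f_{t,0}\sqrt{1+z_t^2/\sigma_t^2},\qquad f_*=1+\sup_t\bar f_t .$$

**Lemma C.5.** *For an active label, $Q_t(z_t^2e^{2|z_t|/r_t})\le C\sigma_t^2$ and*
$$|f_{t,j}|\le f_*\le n^{0.41},\qquad P(f_*^2)\le C\log n,\qquad P\big(f_*^2(\sigma^2+z^2)\big)\le Ck\log^3n .$$

*Proof.* **Pointwise bounds.** Suppose that $\eta=|z_t|/r_t>1$. Then $r_t<1$, so there is $t'\le T$ with $\tau_{t'}=\tau_t+1$. By Lemma C.3, $\sigma_{t'}\le2n^{-\varepsilon}r_t$. We have $t'-t\ge\sigma_{t'}^{-2}$, and the mean moves by at most $\sigma_{t'}$ on $[t,t']$. Item 2 of Lemma C.1 gives
$$\ell_t\le n\exp(-n^{2\varepsilon}\eta^2/16)\le n^{-3}e^{-\eta^2}.$$
This proves the moment bound. Since $\eta^{j-1}/\sqrt{j!}\le e^{\eta^2/2}$, it also shows that $\bar f_t$ and $|f_{t,j}|$ are at most $1$ when $\eta>1$. When $\eta\le1$, we have $|f_{t,j}|\le\bar f_t\le Ce^{\theta_t/2}r_t/\sigma_0$, and (8) applies.

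**Second moment.** By Lemma C.1, $|\partial_t\log\bar f_t^2|\le C(k_t+z_t^2)$. Since $e^{-\theta_t}\ell_t\le2$,
$$P\big(\sup_t\bar f_t^2\big)\le4+C\int_0^TQ_t\big((1+z_t^2/\sigma_t^2)(k_t+z_t^2)\big)dt\le4+C\int_0^Tk_t\,dt .$$
The last integral equals $\tau+2\log R=O(\log n)$.

**Weighted moment.** It remains to treat the region $z^2>k\log^2n$. On the last $1/k$ units of time, $\theta_t\le1$ and so $|m_t-m|\le\sigma$. For $t<T-1/k$, it follows in this region that $\ell_t\le n\exp(-(\log n-1)^2)$, so $\bar f_t\le1$.

For $t\ge T-1/k$, we have $dQ_t/dQ\ge\exp(-2(z^2+\sigma^2)/k)$ everywhere. Apply Jensen's inequality under the probability measure $(x-x')^2Q(dx)Q(dx')/(2\sigma^2)$. This gives
$$\sigma_t^2\ge\sigma^2\exp\big(-2(k+3\sigma^2)/k\big)\ge e^{-8}\sigma^2 .$$
Thus $f_*\le C(1+|z|/\sigma)$ in the region, and the region contributes $O(k)$. ∎

For a complex measure $\nu$ on $[0,1]$, let $\|\nu\|=\sqrt n\sup_f|\nu(f)|$. The supremum is over all functions
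$$f_{t,j}\qquad\text{and}\qquad n^{-0.42}f_{t,j}f_{t',j'}/\ell_T. \tag{9}$$
These functions are bounded by $f_*$, so $\|\delta_x\|\le\sqrt n\,f_*(x)$. Since tilts are normalized, all path quantities are unchanged when $P$ is multiplied by a constant.

**Lemma C.6.** *Fix a label active for $P$. The path quantities of $P+\nu$ extend holomorphically to $\|\nu\|\le n^{0.07}$, on every finite-dimensional space of measures. With $\gamma=n^{-0.08}\|\nu\|$:*

1. *The quantities $\beta$, $\tau$ and the logarithms of $\sigma,k,w,A,W$ change by $O(\gamma\log^2n)$. The quantity $Y$ changes by $O(\|\nu\|)$.*
2. *The derivative of $y$ at $P$ is $Dy[\nu]=\nu(\varphi)$, where $\varphi=\psi\ell_T$ satisfies $|\varphi|\le Cwf_*$.*

*Proof.* A tilde denotes a perturbed quantity. Put $e_t=n^{-1/2}e^{\theta_t/2}\|\nu\|$. By (8), $e_tr_t/\sigma_0\le\gamma$.

**The path.** Let $N_j=(P+\nu)(z_t^je^{\zeta z_t}\ell_t)$. For $|\zeta|r_t\le1$, we use Lemma C.5 on the $P$ part and expand the exponential on the $\nu$ part. This gives
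$$N_0=1+O(|\zeta|r_t+e_t),$$
$$N_1=\sigma_t^2\zeta\,(1+O(|\zeta|r_t))+O(\sigma_te_t),$$
$$N_2=\sigma_t^2(1+O(|\zeta|r_t))+O(\sigma_tr_te_t).$$
The difference $\zeta_t=\tilde s_t-s_t$ solves $\dot\zeta=-2N_1/N_0$ with $\zeta_0=0$. As long as $|\zeta_t|r_t\le1/\log n$,
$$\dot\zeta_t=-2\sigma_t^2\zeta_t+O\big(\sigma_t^2|\zeta_t|/\log n+\sigma_te_t\big).$$
Since $\tau\le\log n$, Gronwall's inequality gives $|\zeta_t|\le Ce_tJ_t$. Hence $|\zeta_t|r_t\le C\gamma=o(1/\log n)$. The solution therefore exists up to time $T$ and is holomorphic in $\nu$. We obtain
$$|\zeta_T|\le Cw\|\nu\|/\sqrt n,\qquad \tilde m_t=m_t+O(\gamma\sigma_t),\qquad \tilde\sigma_t^2=\sigma_t^2(1+O(\gamma)).$$
It follows that $\tilde\tau_t=\tau_t+O(\gamma\log n)$. Every term and integrand defining $w^2$ and $\Lambda$ is positive and changes by a factor $1+O(\gamma\log n)$. Together with $\Lambda\le n^\varepsilon\log n$ and $|Y|\le2\log^4n$, this proves item 1 except for $k$ and $\beta$.

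**The quantity $k$.** In the fourth central moment of $\tilde Q$, the $P$ part equals $Q(z^4)(1+O(\gamma))$. The $\nu$ part is $O(\sigma e_T)$. This is $O(\gamma\sigma^4)$, because $\sigma\ge n^{-0.13}$.

**The quantity $\beta$.** We have
$$Q(\psi^2)=4\iint e^{-2\theta_t-2\theta_{t'}}P\big(z_t\ell_t\,z_{t'}\ell_{t'}/\ell_T\big)\,dt\,dt' .$$
Expanding the exponential in $\tilde\ell_t=\ell_te^{\zeta_tz_t}/N_0$ gives
$$\tilde z_t\tilde\ell_t=\sigma_te^{\theta_t/2}\Big(f_{t,1}+\sum_jb_jf_{t,j}\Big),\qquad \sum_j|b_j|\le C\gamma .$$
The same form holds after multiplication by $\ell_T/\tilde\ell_T$, which is a constant $1+O(\gamma)$ times $e^{-\zeta_Tz_t}$. Moreover, $P(f_{t,j}^2)\le C\log n$ and $|\nu(f_{t,j}f_{t',j'}/\ell_T)|\le\gamma$. Thus $Q(\psi^2)$ changes by $O(J_T^2\gamma\log n)=O(w^2\gamma\log n)$.

**Item 2.** The linearized equation is $\dot\zeta=-2\sigma_t^2\zeta-2\nu(z_t\ell_t)$. Its solution at time $T$ is $\nu(\varphi)$. Finally, $|\varphi|\le2J_Tf_*$. ∎

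Cauchy's estimates now apply on the ball $\|\nu\|\le\frac12n^{0.07}$. The first three derivatives of $\beta$, $\log A$ and $\log W$ have norm $O(n^{-0.07})$. So do the second and third derivatives of $Y$, while $DY$ has norm $O(1)$. At $P$,
$$DY[\nu]=\frac{\sqrt n}w\nu(\varphi)+O(n^{-0.07}\log^4n\,\|\nu\|). \tag{10}$$

The next lemma computes the symmetric average. For each label, define
$$H(Y)=\alpha_0h_\beta-\alpha_1(Yh_\beta'-\beta h_\beta'')+w^{-2}(2e^{-2\tau}-1)h_\beta'',$$
where
$$\alpha_0=-w^{-2}+(0.01-a)\sigma^2+0.005(k-\sigma^2)+2C_0e^{-2\tau}\sigma^2,\qquad \alpha_1=w^{-2}+0.175(k-\sigma^2).$$
All these coefficients are $O(k)$, since $w^{-2}\le2\sigma^2\le2k$.

**Lemma C.7.** *Let $P$ be the empirical measure of $M$ points with minimum $0$ and maximum $1$. Let $\mathcal L$ be a measurable set of labels with $\{\Theta\le\frac12\}\subset\mathcal L\subset\{\Theta<2\}$. Then*
$$U[g]\ge c\,\sigma^4(P)+\int_{\mathcal L}\big(AH(Y)-Cn^{-0.06}k\mathcal E\big)d\lambda-Cn^{-\varepsilon}\log^7n .$$

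*Proof.* **Step 1: fixing the range.** The range of $P_{ij}$ differs from $1$ for at most a fraction $4/M$ of the pairs, and $|\Delta_{ij}|\le C$. By (7), replacing $g(P_{ij})$ by $g(P_{ij};1)$ changes $U[g]$ by $O(n^{-\varepsilon}\log^3n)$.

Suppose that $F_\lambda(P_{ij})\ne0$. Apply Lemma C.6 at $P_{ij}$ with $\nu=(\delta_{x_i}+\delta_{x_j})/n$, whose norm is at most $2n^{-0.09}$. It shows that $\lambda$ is active for $P$. We are left with $\int U[F_\lambda]\,d\lambda$ over the labels active for $P$.

**Step 2: averaging over pairs.** Fix such a label and write $F=F_\lambda$. Put $z_P=x-m(P)$ and $q_P=z_P^2-\sigma^2(P)$. Expand $F(P_{ij})=F(P-(\delta_{x_i}+\delta_{x_j})/M)$ to second order. Along this segment, the first three derivatives of $F$ have norm $O(\mathcal E)$. By (2) and Lemma C.5, the remainder contributes to $U[F]$ at most
$$Cn^{-1/2}\mathcal E\,P\big(f_*^3(\sigma^2+z^2)\big)\le Cn^{-0.09}k\mathcal E\log^3n .$$
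Homogeneity gives $DF[P]=0$ and $D^2F[P,\cdot]=-DF$. We also have
$$\partial_s^2F:=\partial_s^2F(P^{[0,s]})\big|_{s=0}=D^2F[z_PP,z_PP]+DF[q_PP].$$
By Lemma C.5, each of
$$n^{-1/2}\|q_PP\|,\qquad n^{-1}\|z_PP\|^2,\qquad n^{-1}\!\int\|\delta_x\|^2(\sigma^2+z^2)\,dP$$
is $O(k\log^3n)$. We may therefore complete the mixed second-order sum with its diagonal and replace the $c_i$ in (2) by their limits. We may also discard multiples of $n^{-1}DF[q_PP]$. This gives
$$U[F]=DF[q_PP]+\frac1n\partial_s^2F-(1+a)\sigma^2F-\frac1{2n}\int q_P\,D^2F[\delta_x,\delta_x]\,dP+O(n^{-0.06}k\mathcal E). \tag{11}$$

The quantity $F$ is a function of the starting measure $Q_0$, the duration $T$ and the number $y$. Let $\partial_T$ and $\partial_y$ denote partial derivatives in this representation. By (10) and the Cauchy estimates,
$$D^2F[\delta_x,\delta_x]=\varphi(x)^2\partial_y^2F+O\big(n^{0.93}\mathcal Ef_*(x)^2\log^4n\big).$$
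Lemmas C.3 and C.5 then allow us to replace the last integral in (11) by $Q(q\psi^2)\,\partial_y^2F$, within the stated error.

**Step 3: integrating over labels.** The label $(T+u,b-s)$ of $P^{[u,s]}$ has the same starting measure as the label $(T,b)$ of $P$. Its duration is $T+u$, and its value of $y$ is $y-s-2\int_T^{T+u}m_t\,dt$. The direction $q_PP$ corresponds to $s=-2m(P)u$.

The integrands are smooth and vanish outside a fixed bounded set of labels, so we may differentiate under the integral. As $u\downarrow0$, the labels of duration less than $u$ give a boundary term. Hence
$$\int DF[q_PP]\,d\lambda=\int F_{(0,b)}\,db+\int\big(\partial_TF+2(m(P)-m)\partial_yF\big)d\lambda,\qquad \int\partial_s^2F\,d\lambda=\int\partial_y^2F\,d\lambda .$$
Using Lemma C.3 for $m-m(P)$, we obtain
$$\int U[F]\,d\lambda=\int F_{(0,b)}\,db+\int_{\Theta\le4}\big(\mathcal TF+O(n^{-0.06}k\mathcal E)\big)d\lambda,$$
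where
$$\mathcal TF=\partial_TF-2\sigma^2y\,\partial_yF+\frac1n\Big(1-\frac12Q(q\psi^2)\Big)\partial_y^2F-(1+a)\sigma^2F .$$

**Step 4: the boundary term.** At $T=0$, we have $\beta=0$, $y=b$ and $w^{-2}=2\sigma_0^2$. In particular $F_{(0,b)}\ge0$. If $\sigma^2(P)\ge3n^{-\varepsilon}$ and $|b|\le1/(2\sqrt n\,\sigma(P))$, then $|Y|\le1$, $\Theta<2$ and $F_{(0,b)}\ge c\sqrt n\,\sigma^5(P)$. In all cases, the boundary term is therefore at least $c\sigma^4(P)-Cn^{-2\varepsilon}$.

**Step 5: labels in $\mathcal L$.** Here $\chi=1$ locally. Insert item 4 of Lemma C.1 and $\partial_\beta h_\beta=-\frac12h_\beta''$ into $\mathcal TF$. The two terms containing $Q(q\psi^2)$ cancel, leaving
$$\mathcal TF=AH(Y)-n^{-\varepsilon}\dot\Lambda F .$$
By (6), $\dot\Lambda\le W$. Lemma C.4 bounds the integral of the last term by $Cn^{-\varepsilon}\log^3n$.

**Step 6: other active labels.** Lemma C.1 and $\dot\Lambda\le\Lambda$ show that $\partial_T\beta$, $\partial_T\log w$, $\partial_T\log A$ and $\partial_T\log W$ are $O(\log n)$, the first two being $O(1)$. Hence $|\mathcal TF|\le C\mathcal E\log^4n$.

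Outside $\mathcal L$, either $W\ge n^\varepsilon/4$ or $|Y|\ge\frac12\log^4n$. Since $W\ge n^{-0.26}$, both cases give $\mathcal E\le4n^{-\varepsilon}AWe^{-|Y|/2}$. By Lemma C.4, these labels contribute $O(n^{-\varepsilon}\log^7n)$. ∎

We can now prove the theorem.

*Proof of Theorem 3.2.* The bound on $|g|$ was proved after Lemma C.4.

**Conditioning.** Represent the $M$ observations as quantile transforms of independent uniform variables. Condition on the smallest and the largest of these uniforms. This fixes $\rho(P)$, and the other $n$ observations, in random order, are conditionally i.i.d. If $\rho(P)=0$, there is nothing to prove. Otherwise, by equivariance, we may assume
$$P=\frac1M\Big(\delta_0+\delta_1+\sum_{i=1}^n\delta_{X_i}\Big),$$
with $X_i$ i.i.d. in $[0,1]$. It suffices to prove $\mathbb E\,U[g]\ge c\,\mathbb E\,\sigma^4(P)-n^{-\varepsilon/2}$ in this setting. Put $\bar P=\mathbb EP$ and $\nu=P-\bar P$. From now on, a bar denotes a quantity evaluated at $\bar P$.

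**Typical samples.** Call the sample *typical* if, for every interval $I$,
$$\big|\sqrt{P(I)}-\sqrt{\bar P(I)}\big|\le Cn^{-1/2}\log n .$$
This fails with probability at most $e^{-c\log^2n}$. To see this, use the quantile transform, apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and round the other endpoints.

Suppose that the sample is typical and that a label is active for $P^\circ$, where $P^\circ$ is either $P$ or $\bar P$. Each function $f$ in (9), formed at $P^\circ$, has at most six monotone pieces. Its level sets are thus unions of at most six intervals. Integrating over levels and using Lemma C.5 with Chebyshev's inequality, we get
$$|\nu(f)|\le C\int_0^{n^{0.41}}\Big(\frac{\log n}{\sqrt n}\sqrt{P^\circ(f_*>u)}+\frac{\log^2n}n\Big)du\le\frac{C\log^3n}{\sqrt n}.$$
So $\|\nu\|\le C\log^3n$, and Lemma C.6 gives $|\Theta-\bar\Theta|\le C/\log n$. Consequently, the deterministic set $\mathcal L=\{\bar\Theta\le1\}$ satisfies the hypothesis of Lemma C.7 for every typical sample.

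For $\lambda\in\mathcal L$, put $\xi=\sqrt n\,\nu(\bar\varphi)/\bar w$. On typical samples, (10) and the Cauchy estimates give $Y=\bar Y+\xi+O(n^{-0.07}\log^7n)$. Lemma C.6 controls the other coefficients in Lemma C.7. Thus, on typical samples,
$$U[g]\ge c\sigma^4(P)+\int_{\mathcal L}\bar A\Big(\bar H(\bar Y+\xi)-Cn^{-0.06}\bar ke^{-|\bar Y+\xi|}\Big)d\lambda-Cn^{-\varepsilon}\log^7n. \tag{12}$$
For every sample, both sides of (12) are bounded in absolute value by a fixed power of $n$. We may therefore take expectations over all samples, at an extra cost of at most $1/n$. It remains to show that the integrand has nonnegative expectation.

**Gaussian approximation.** Fix $\lambda\in\mathcal L$ and drop the bars on its path quantities. The variable $\xi$ is a sum of $n$ centered i.i.d. terms, each bounded by $Cn^{-0.09}$. We have $\bar P(\varphi)=0$ and $\bar P(\varphi^2)=\beta w^2(1+O(n^{-0.2}))$. The two fixed observations contribute $O(w^2n^{-0.18})$ to the latter. Hence $\mathrm{Var}(\xi)=\beta+O(n^{-0.18})$.

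Use Lindeberg's method, replacing the summands one at a time by normal variables of the same variance. Every intermediate sum $S$ satisfies $\mathbb Ee^{2|S|}\le C$. The third absolute moments of the summands add up to $O(n^{-0.09})$. Also, $|H^{(j)}(u)|\le Ck(1+|u|)e^{-|u|}$ for $j\le3$. With $Z\sim\mathcal N(0,\beta)$ and $|Y|\le\log^4n$, Taylor's formula gives
$$\mathbb EH(Y+\xi)=\mathbb EH(Y+Z)+O(n^{-0.08}ke^{-|Y|}),\qquad \mathbb Ee^{-|Y+\xi|}\le Ce^{-|Y|}.$$

**Positivity.** Gaussian integration by parts gives
$$\mathbb E\big[(Y+Z)h_\beta'(Y+Z)-\beta h_\beta''(Y+Z)\big]=Y\Phi'(Y).$$
Therefore
$$\begin{aligned}\mathbb EH(Y+Z)={}&-w^{-2}(\Phi''+Y\Phi'+\Phi)+(0.01-a)\sigma^2\Phi\\&+(k-\sigma^2)(0.005\,\Phi-0.175\,Y\Phi')+2e^{-2\tau}(C_0\sigma^2\Phi+w^{-2}\Phi'').\end{aligned}$$
We use (4), $w^{-2}\le2\sigma^2$ and $a\le\frac1{400}$. The first line is at least $\sigma^2\Phi/400$, and the second is at least $(k-\sigma^2)\Phi/400$. Hence
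$$\mathbb EH(Y+Z)\ge k\Phi(Y)/400\ge cke^{-|Y|}.$$
For large $n$, this exceeds the error terms, which are $O(n^{-0.06}ke^{-|Y|})$. The integrand of (12) thus has nonnegative expectation. Since $Cn^{-\varepsilon}\log^7n+1/n\le n^{-\varepsilon/2}$ for large $n$, the theorem follows. ∎

## D Proof of Theorem 3.3

Choose $K$ so that $K$ times the constant $c$ of Theorem 3.2 exceeds the constant $C$ of Theorem 3.1. For large $n$, the two theorems give
$$\mathbb E\,U[G+Kg]\ge\big(cn^{-\varepsilon/4}-Kn^{-\varepsilon/2}\big)\mathbb E\rho(P)^4\ge\frac c2n^{-\varepsilon/4}\,\mathbb E\rho(P)^4 .$$
We also have $|G+Kg|\le Cn^{0.27}\rho(L)^2$ and $\mathbb E\rho(L)^4\le\mathbb E\rho(P)^4<\infty$. Equation (1) with $t=n^{-7/4}$ yields
$$\mathrm{MSE}(\hat v_d)-\mathrm{MSE}(\check v_d)\ge\big(cn^{-2.75-\varepsilon/4}-Cn^{-2.96}\big)\mathbb E\rho(P)^4\ge n^{-3}\,\mathbb E\rho(P)^4$$
for all $n$ above an absolute constant $n_0$. Finally, $\mathbb E\rho(P)^4\ge\mathbb E(X_1-X_2)^4=2\mu_4+6\mu_2^2\ge\mu_4$. ∎
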